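\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}

\title{\bf Local Steps Attain the Quantum Limit\\ in Distributed Quantum State Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Local Factored Gradient Descent (Local FGD) for Quantum State Tomography (QST) with heterogeneous data, where each machine stores the counts of one Pauli setting. Local steps then move the iterates away from the least-squares solution. We prove that this drift makes the method statistically optimal. For \emph{every} pure state of $n$ qubits, Local FGD with many local steps has asymptotic infidelity at most $(2^n+O(1.7^n))/N$ from $N$ copies. The optimum over all measurements, including those entangled across qubits and copies, is $(2^n-1)/N$. Hence nonadaptive single-qubit measurements attain the quantum limit, with the leading constant. Without local steps, no number of rounds suffices: every differentiable, consistent estimator based on the pooled Pauli averages is exponentially worse, on every matrix product state of bounded bond dimension. On these states, which include the Greenberger-Horne-Zeilinger (GHZ) state, Local FGD reaches the limit in $O(n^2)$ rounds. The main tool is a bound on the whole spectrum of the Fisher information of Pauli measurements.
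\end{abstract}

\section{Introduction}

A quantum processor is checked by preparing a state many times, measuring the copies, and reconstructing the state from the records. This procedure, QST, uses two resources that grow exponentially with the number of qubits $n$: copies of the state, and classical computation.

Let $d=2^n$. The unknown is a density matrix $\rho^\star=U^\star U^{\star\dagger}$ of rank $r$, with $U^\star\in\C^{d\times r}$. In the pure case $U^\star=\psi$ is a unit vector, and the error of an estimate $\hat\psi$ is the infidelity $\varepsilon(\hat\psi)=1-|\psi^\dagger\hat\psi|^2$. For Haar-random $\psi$, every measurement on $N$ copies, followed by any estimator, obeys \cite{hayashi,bruss}
\begin{equation}\label{eq:limit}
\E\,\varepsilon(\hat\psi)\ \geq\ \frac{d-1}{N+d},
\end{equation}
and a collective measurement attains equality. We call \eqref{eq:limit} the \emph{quantum limit}. Experiments usually measure each qubit separately along $X$, $Y$ or $Z$. On such data, projected least squares has infidelity $\tilde O(3^n/N)$ \cite{guta}. Grewal et al.\ \cite{grewal} recently obtained $\tilde O(2^n/N)$, using a specially designed distribution of Pauli settings.

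To spread the classical work, Kim, Toghani, Uribe and Kyrillidis \cite{kim} proposed Local Stochastic Factored Gradient Descent (Local SFGD). Each of $M$ machines takes $h$ gradient steps on its own least-squares loss, and the resulting factors are averaged. Their analysis assumes that all machines sample from one distribution, and its error bound grows with $h$. They leave heterogeneous data open. With such data, local steps change the fixed point of the method. This effect is called \emph{client drift}, and many algorithms are designed to remove it \cite{scaffold,fedsplit,proxskip}.

We show that when the data are split by measurement setting, removing the drift costs an exponential factor in accuracy. Our contributions are the following.
\begin{itemize}
\item For every rank and every $h$, Local FGD converges locally at a linear rate. For states with positive outcome probabilities, its fixed point attains the Cram\'er-Rao bound as $h\to\infty$ (Theorem~\ref{thm:conv}).
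\item For every pure state, the asymptotic risk at $h=\infty$ is at most $3/2$ times the quantum limit, and at most $1+O(0.85^n)$ times it (Theorem~\ref{thm:main}). This is our main result. With randomly oriented axes, the bound is uniform over states (Corollary~\ref{cor:minimax}).
\item We bound the number of rounds needed from a spectral start. For weakly entangled states, $O(n^2)$ rounds reach the limit (Theorem~\ref{thm:rounds}).
\item With $h=1$, the risk is exponentially above the limit on every matrix product state of bounded bond dimension, however many rounds are used. For the GHZ state it is $\Omega(2.4^n/N)$ (Theorem~\ref{thm:pooled}).
\end{itemize}
All risks in this paper are limits as $N\to\infty$ at fixed $n$. Compared with \cite{grewal}, we remove the factors polynomial in $n$, determine the constant, and use uniformly random settings. Their guarantee holds at finite $N$, and ours does not imply it.

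Section~\ref{sec:prelim} describes the data and the objective. Section~\ref{sec:algo} presents the algorithms, and Section~\ref{sec:main} contains the theorems and their proofs. Section~\ref{sec:examples} works out product states and the GHZ state.

\section{Preliminaries}\label{sec:prelim}

A \emph{setting} $i\in\{X,Y,Z\}^n$ defines an orthonormal product basis $\{b_{i,x}\}_{x\in\{0,1\}^n}$. Each copy is measured in an independent, uniformly random setting. With $M=3^n$, let
\[
p_{i,x}=b_{i,x}^\dagger\rho^\star b_{i,x},\qquad
y_{i,x}=\tfrac MN\cdot\#\{\text{copies with setting $i$ and outcome $x$}\},
\]
so that $\E y=p$. We usually drop the index $(i,x)$, and a sum without a range runs over all $6^n$ pairs. A state has \emph{full support} if every $p_{i,x}$ is positive.

For $b=b_1\otimes\dots\otimes b_n$, put $\Omega=\bigotimes_j(3b_jb_j^\dagger-I)$. Every matrix $B$ satisfies the inversion formula \cite{guta,hkp}
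\begin{equation}\label{eq:inv}
B=\tfrac1M\sum(b^\dagger Bb)\,\Omega .
\end{equation}
Thus $\bar\rho=\frac1M\sum y\,\Omega$ is an unbiased estimate of $\rho^\star$ with unit trace. Knowing $\bar\rho$ is the same as knowing the $4^n$ empirical Pauli expectation values, pooled over settings.

Machine $i$ stores the counts of setting $i$. The distributed problem is
\begin{equation}\label{eq:obj}
\min_{U\in\C^{d\times r}}\Big\{g(U)=\frac1M\sum_ig_i(U)\Big\},\qquad
g_i(U)=\frac14\sum_x\big(\|b_{i,x}^\dagger U\|^2-y_{i,x}\big)^2 .
\end{equation}
By Parseval's identity, $g_i$ is proportional to the loss of \cite{kim} for the $d$ Pauli observables that setting $i$ reveals. No machine can identify the state, so the local strong convexity assumed in \cite{kim} fails. The machines are logical ones: a processor can serve many settings and transmit the sum of their factors.

It is known that single-copy measurements can attain the quantum limit asymptotically if they are entangled across qubits or adapted to the state \cite{hayashi,gill,li}. Global $3$-designs lose only a constant factor \cite{zhou}. For Pauli settings, the Fisher information of low-rank states was studied numerically in \cite{acharya}. We know of no earlier bound for these settings that matches \eqref{eq:limit} at every pure state.

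\section{Algorithms}\label{sec:algo}

\noindent\textbf{$\diamond$ Factored Gradient Descent (FGD).}
FGD iterates $U\leftarrow U-\eta\nabla g(U)$, possibly with momentum \cite{kyrillidis,mifgd}, where
\[
\nabla g(U)=\tfrac1M\sum\big(\|b^\dagger U\|^2-y\big)\,bb^\dagger U .
\]
The data enter only through $\frac1M\sum y\,bb^\dagger$. This matrix is obtained from $\bar\rho$ by applying $B\mapsto(B+I\Tr B)/3$ to each qubit. So FGD sees the data only through $\bar\rho$.

\medskip
\noindent\textbf{$\diamond$ Local FGD.}
In each round, every machine takes $h$ steps on $g_i$ before the factors are averaged \cite{kim}. We use full local gradients, and return to stochastic steps in Remark~\ref{rem:finite}. For quadratic losses, local steps are known to reweight the objective \cite{fedsplit,charles}, and the new fixed point can still have the optimal statistical rate \cite{su}.

\medskip
\noindent\textbf{$\diamond$ Our approach: keep the drift.}
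Call $b_{i,x}^\dagger U$ the \emph{rows} of $U$ in basis $i$. A step on $g_i$ multiplies each row by a scalar, and the norm $a$ of the row evolves by
\begin{equation}\label{eq:scalar}
a\ \mapsto\ a\big(1-\eta(a^2-y)\big).
\end{equation}
Fix $0<\eta\leq1/8$. For $y\leq2$, this map is increasing on $[0,\sqrt2]$ and moves $a$ toward $\sqrt y$. Hence every $a\in(0,\sqrt2]$ converges to $\sqrt y$. We therefore define the output of machine $i$ for $h=\infty$ as
\begin{equation}\label{eq:proj}
U^i=\sum_x\sqrt{y_{i,x}}\ \frac{b_{i,x}b_{i,x}^\dagger U}{\|b_{i,x}^\dagger U\|},\qquad\text{with }0/0=0 .
\end{equation}
It can be computed directly in $O(ndr)$ operations.

\begin{algorithm}[h]
\caption{Local FGD with one setting per machine}\label{alg}
\begin{algorithmic}[1]
\State Choose $h\in\{1,2,\dots,\infty\}$, $T$, and $U_0$. For $r=1$, let $U_0$ be a unit top eigenvector of $\bar\rho$.
\For{$t=0,\dots,T-1$}
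\State Machine $i$ computes $U_t^i$ by $h$ gradient steps on $g_i$ from $U_t$, or by \eqref{eq:proj} if $h=\infty$.
\State $U_{t+1}=\frac1M\sum_iU_t^i$.
\EndFor
\State \Return $U_T/\|U_T\|_F$ (any unit factor if $U_T=0$).
\end{algorithmic}
\end{algorithm}

The map \eqref{eq:proj} is the amplitude projection of Gerchberg and Saxton \cite{gs}, which has also been used in tomography \cite{goyeneche}. So the case $h=\infty$ is a method of averaged projections \cite{llm}. It decreases the Hellinger loss
\[
L(U)=\tfrac1M\sum\big(\|b^\dagger U\|-\sqrt y\big)^2,
\]
although each machine only runs least squares. Throughout, $\langle U,V\rangle=\re\Tr U^\dagger V$.

\begin{lemma}\label{lem:descent}
For $h=\infty$ and any $U_t$, we have $\|U_{t+1}\|_F\leq1$ and $L(U_{t+1})\leq L(U_t)-\|U_{t+1}-U_t\|_F^2$.
\end{lemma}
\begin{proof}
Write $L(V)=\|V\|_F^2-2\Gamma(V)+1$, where $\Gamma(V)=\frac1M\sum\sqrt y\,\|b^\dagger V\|$. By Cauchy-Schwarz in each row, $\Gamma(V)\geq\langle U_{t+1},V\rangle$, with equality at $V=U_t$. Hence
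\[
0\leq L(U_{t+1})\leq1-\|U_{t+1}\|_F^2=L(U_t)-\|U_{t+1}-U_t\|_F^2 .\qedhere
\]
\end{proof}

\section{The Convergence and Accuracy of Local FGD}\label{sec:main}

A factor is determined only up to right multiplication by a unitary. We remove this freedom with the real vector spaces
\[
\mathcal H=\{\Delta:U^{\star\dagger}\Delta\text{ is Hermitian}\},\qquad
\mathcal T=\{\Delta\in\mathcal H:\langle U^\star,\Delta\rangle=0\}.
\]
The complement $\mathcal H^\perp=\{U^\star\Xi:\Xi^\dagger=-\Xi\}$ is the kernel of the derivative of $U\mapsto UU^\dagger$ at $U^\star$. So $\Delta\mapsto(U^\star+\Delta)(U^\star+\Delta)^\dagger$, for $\Delta\in\mathcal H$, is a chart for the positive semi-definite matrices of rank $r$ near $\rho^\star$. Let $P$ be the orthogonal projection onto $\mathcal T$. For $r=1$, we have $\mathcal T=\{\delta:\psi^\dagger\delta=0\}$, and the infidelity equals $\|P\Delta\|^2/\|\psi+\Delta\|^2$.

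\begin{definition}
For $p>0$, let $v=bb^\dagger U^\star/\sqrt p$ and $w=1-(1-2\eta p)^h$, with $w=1$ if $h=\infty$. Define the real-linear operators
\[
A_h\Delta=\frac1M\sum_{p>0}w\langle v,\Delta\rangle v+\frac{\mathbf 1_{h=\infty}}M\sum_{p=0}bb^\dagger\Delta,\qquad
C_h\Delta=\frac1M\sum_{p>0}w^2\langle v,\Delta\rangle v .
\]
We write $A=A_\infty$.
\end{definition}

Within one setting, the vectors $v$ are orthonormal and are supported on the rows with $p>0$. Hence $C_h\preceq A_h$ and $0\preceq A_1\preceq A_2\preceq\dots\preceq A\preceq I$. These operators are self-adjoint and vanish on $\mathcal H^\perp$, so they preserve $\mathcal H$. Since $AU^\star=U^\star$, the operator $A$ also preserves $\mathcal T$.

The next lemma takes the place of restricted strong convexity. Let $\psi$ be pure, and let $S$ be a set of $k$ qubits. For each of the $6^{n-k}$ products $e$ of Pauli eigenvectors on the other qubits, put $\psi_e=(e^\dagger\otimes I)\psi$. Let $\Pi_e$ be the projector onto $\C\psi_e$, and define
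\[
W_S=3^{k-n}\sum_eee^\dagger\otimes\Pi_e .
\]
Then $W_S\succeq0$ and $\Tr W_S\leq2^{n-k}$. Each $\psi_e$ lies in the range of the reduced state on $S$. So $I-W_S\succeq Q_S$, where $Q_S$ projects onto the kernel of that reduced state.

\begin{lemma}\label{lem:key}
For every pure state $\psi$, every set $S$ of $k$ qubits, and every $\delta\in\C^d$,
\[
\langle\delta,A\delta\rangle\ \geq\ \tfrac12\big(\tfrac23\big)^k\,\delta^\dagger(I-W_S)\delta .
\]
\end{lemma}

\begin{remark}
Operators of the form $W_S$ were introduced for state certification by Huang, Preskill and Soleimanifar \cite{hps}. Conditioning on one qubit at a time is also used in \cite{gho,grewal}. The base $2/3$ is optimal, as Section~\ref{sec:examples} shows.
\end{remark}

\begin{proof}
\emph{Step 1: one qubit.} Let $\phi,\delta\in\C^2\otimes\C^m$ with $\|\phi\|=1$ and $\phi^\dagger\delta=0$. Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices on the first factor. Put $\beta_l=\phi^\dagger\sigma_l\phi$ and $z_l=\phi^\dagger\sigma_l\delta$, and assume $|\beta_l|<1$. We claim that
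\begin{equation}\label{eq:one}
J:=\sum_l\frac{(\im z_l)^2}{1-\beta_l^2}\ \leq\ \|\delta\|^2+\sum_l\frac{(\re z_l)^2}{1-\beta_l^2}.
\end{equation}
Set $a_l=\im z_l/(1-\beta_l^2)$, $c=\frac12\beta\times a$, and $\zeta=\sum_l(a_l+\ii c_l)(\sigma_l-\beta_l)\phi$. The Pauli relations give
\[
\|\zeta\|^2=|a|^2+|c|^2-2c\cdot(\beta\times a)-(a\cdot\beta)^2-(c\cdot\beta)^2 .
\]
Since $c\cdot\beta=0$ and $J=|a|^2-\sum_la_l^2\beta_l^2$, we get
\[
\|\zeta\|^2+|c|^2=|a|^2-\tfrac12|\beta\times a|^2-(a\cdot\beta)^2
=J-\tfrac12\sum_{l<l'}(a_l\beta_{l'}+a_{l'}\beta_l)^2\leq J .
\]
Also $\zeta^\dagger\delta=\sum_l(a_l-\ii c_l)z_l$. By Cauchy-Schwarz,
\[
J=\im(\zeta^\dagger\delta)+c\cdot\re z\leq\sqrt J\,\sqrt{\|\delta\|^2+|\re z|^2},
\]
which implies \eqref{eq:one}.

\emph{Step 2: all qubits, full support.} Draw $(i,x)$ with probability $p_{i,x}/M$, and let $f=b^\dagger\delta/b^\dagger\psi$. Then $\langle\delta,A\delta\rangle=\E(\re f)^2$. Let $f_j$ be the conditional expectation of $f$ given the axes and outcomes of the first $j$ qubits. If $e$ is the product vector they define, then
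\[
f_j=\frac{\psi_e^\dagger\delta_e}{\|\psi_e\|^2},\qquad
\E\big[|f-f_j|^2\,\big|\,e\big]=\frac{\|\delta_e-f_j\psi_e\|^2}{\|\psi_e\|^2}.
\]
Define
\[
V_j=\E|f-f_j|^2,\qquad r_j=\E\big(\re(f_{j+1}-f_j)\big)^2,\qquad s_j=\E\big(\im(f_{j+1}-f_j)\big)^2 .
\]
Apply Step 1 to the vectors $\psi_e/\|\psi_e\|$ and $(\delta_e-f_j\psi_e)/\|\psi_e\|$. If qubit $j+1$ is measured along axis $l$, then $f_{j+1}-f_j$ equals $\pm z_l/(1\pm\beta_l)$ with probability $(1\pm\beta_l)/2$. Its imaginary part has second moment $(\im z_l)^2/(1-\beta_l^2)$, and similarly for its real part. Each axis has probability $1/3$, so \eqref{eq:one} gives $s_j\leq r_j+V_j/3$.

Martingale increments are orthogonal, so $V_j-V_{j+1}=r_j+s_j$. Combining the two relations yields $V_j\leq\frac32V_{j+1}+3r_j$. Since $V_n=0$,
\begin{equation}\label{eq:gap}
\operatorname{dist}^2(\delta,\C\psi)=V_0\leq2\big(\tfrac32\big)^n\sum_jr_j\leq2\big(\tfrac32\big)^n\langle\delta,A\delta\rangle .
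\end{equation}

\emph{Step 3: the general case.} A pair $(i,x)$ contributes $\frac1M(\re\overline{b^\dagger\psi}\,b^\dagger\delta)^2/|b^\dagger\psi|^2$ to $\langle\delta,A\delta\rangle$ if $b^\dagger\psi\neq0$, and $\frac1M|b^\dagger\delta|^2$ otherwise. This is upper semicontinuous in $\psi$, and states of full support are dense. So the outer inequality of \eqref{eq:gap} holds for all states. It is unchanged by positive scaling of $\psi$, and it is trivial for $\psi=0$.

Now group the pairs $(i,x)$ by their restriction $e$ to the qubits outside $S$. This gives $\langle\delta,A\delta\rangle=3^{k-n}\sum_e\langle\delta_e,A(\psi_e)\delta_e\rangle$, where $A(\psi_e)$ is the same operator for the $k$-qubit vector $\psi_e$. Applying \eqref{eq:gap} to each term proves the lemma.
\end{proof}

We now turn to the main results. Theorem~\ref{thm:conv} expresses the rate and the error of Local FGD through $A_h$. Theorems~\ref{thm:main} and~\ref{thm:rounds} evaluate them for pure states, and Theorem~\ref{thm:pooled} shows what is lost without local steps.

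\begin{theorem}[Local linear convergence with any number of local steps]\label{thm:conv}
Let $\rho^\star$ have rank $r$, and let $h\in\{1,2,\dots,\infty\}$. The least eigenvalue $\gamma_h$ of $A_h$ on $\mathcal H$ is positive and nondecreasing in $h$. For each $\theta\in(1-\gamma_h,1)$, there is a ball around $0$ in $\mathcal H$ on which one round of Algorithm~\ref{alg} is a $\theta$-contraction, with probability tending to one as $N\to\infty$. The fixed point $\hat\Delta_h$ vanishes if $y=p$, and
\[
\sqrt N\,P\hat\Delta_h\ \Rightarrow\ \mathcal N(0,\Sigma_h),\qquad
\Sigma_h=\tfrac14PA_h^{-1}C_hA_h^{-1}P\ \preceq\ \tfrac14PA_h^{-1}P .
\]
If $\rho^\star$ has full support, then $\Sigma_\infty$ is the inverse Fisher information per copy, and
\[
\Sigma_h\preceq\Sigma_\infty/(1-e^{-2\eta h\min p}).
\]
\end{theorem}

\begin{remark}
By \eqref{eq:inv}, the global minimizers of $g$ and of $L$ give matrices $UU^\dagger$ that tend to $\rho^\star$. They are fixed points for $h=1$ and $h=\infty$ respectively, the latter by Lemma~\ref{lem:descent}. So $\hat\Delta_1$ is the least-squares estimator, and $\hat\Delta_\infty$ is the minimum Hellinger distance estimator. The efficiency of the latter in regular models is classical \cite{beran}. Local steps find it because the Euclidean metric on factors is the Bures metric, which dominates the Fisher metric of every measurement \cite{bc} and agrees with it along the directions $v$.
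\end{remark}

\begin{proof}
Suppose that $\Delta\in\mathcal H$ and $\langle\Delta,A_1\Delta\rangle=0$. Then $b^\dagger(U^\star\Delta^\dagger+\Delta U^{\star\dagger})b=0$ for every $b$, and \eqref{eq:inv} forces $\Delta=0$. Hence $\gamma_1>0$.

A round commutes with right multiplication by unitaries, so it defines a map in the chart. Almost surely, $y=0$ wherever $p=0$. Let $\xi=\sqrt y-\sqrt p$ on the other pairs. The round is then a smooth map $\Phi(\Delta,\xi)$ near $(0,0)$, including for $h=\infty$, and $\Phi(0,0)=0$.

Consider a row with $p>0$. Local steps preserve its direction. At $a=\sqrt y=\sqrt p$, the $h$-fold iterate of \eqref{eq:scalar} has derivative $1-w$ in $a$. Since it fixes $\sqrt y$, its derivative in $\sqrt y$ is $w$. A row with $p=0$ is unchanged to first order if $h<\infty$, and is set to zero if $h=\infty$. Therefore
\begin{equation}\label{eq:lin}
\Phi(\Delta,\xi)=(I-A_h)\Delta+\frac1M\sum_{p>0}w\,\xi\,v+O\big(\|\Delta\|_F^2+\|\xi\|^2\big).
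\end{equation}
As $\|I-A_h\|=1-\gamma_h$ on $\mathcal H$, the contraction claim follows by continuity of the derivative. The implicit function theorem gives $\hat\Delta_h=A_h^{-1}\frac1M\sum_{p>0}w\xi v+O(\|\xi\|^2)$.

To first order, $\xi=(y-p)/(2\sqrt p)$. So $\frac1M\sum_{p>0}w\xi v$ is the centered average of $wv/(2\sqrt p)$ over the $N$ copies. This vector has second moment $C_h/4$ and mean $A_hU^\star/2$. The operator $PA_h^{-1}$ annihilates the mean, and the central limit theorem gives $\Sigma_h$. The upper bound on $\Sigma_h$ follows from $C_h\preceq A_h$.

Finally, the derivative of $p$ along $\Delta\in\mathcal T$ is $2\sqrt p\,\langle v,\Delta\rangle$. Under full support, the Fisher information is thus $4A$ on $\mathcal T$. In that case $C_\infty=A$ and $A_h\succeq(1-e^{-2\eta h\min p})A$, which gives the last claim.
\end{proof}

For a pure state, $\Tr\Sigma_h$ is the mean of the limit law of $N\varepsilon$. The quantum limit corresponds to the value $d-1$.

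\begin{theorem}[The quantum limit for every pure state]\label{thm:main}
For every $n\geq1$ and every pure state,
\[
\Tr\Sigma_\infty\ \leq\ (d-1)+\min\Big\{\frac{d-1}2,\ 13\cdot1.7^{\,n}\Big\}.
\]
Moreover, all eigenvalues of $A$ on $\mathcal T$ are at least $\frac12(2/3)^n$, and at most $4(4/3)^n$ of them are below $1/4$.
\end{theorem}

\begin{remark}
Some directions can carry exponentially little information, so the least eigenvalue alone would give only $O(3^n)$. The proof shows that almost all eigenvalues are close to $1/2$, and that the remaining ones grow polynomially with their index.
\end{remark}

\begin{proof}
Assume first that $\psi$ has full support. Let $\omega=\overline{b^\dagger\psi}/b^\dagger\psi$. The identity $(\re z)^2=\frac12|z|^2+\frac12\re z^2$ gives
\[
\langle\delta,A\delta\rangle=\tfrac12\|\delta\|^2+\tfrac12\re K(\delta,\delta),\qquad
K(\delta,\delta')=\tfrac1M\sum\omega\,(b^\dagger\delta)(b^\dagger\delta').
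\]
This splitting of the pure-state Fisher information also underlies \cite{li}. The form $K$ is complex bilinear and symmetric, and $K(\psi,\delta)=\psi^\dagger\delta$. So $K$ is the direct sum of the number $1$ and a form on $\mathcal T$. Let $\mu_1\geq\dots\geq\mu_{d-1}$ be the singular values of the latter. By the Takagi factorization, the eigenvalues of $A$ on $\mathcal T$ are $(1\pm\mu_k)/2$. The $k$-th smallest is $\lambda_k=(1-\mu_k)/2$, for $k\leq d-1$. Thus
\begin{equation}\label{eq:excess}
\tfrac14\Tr(A|_{\mathcal T})^{-1}=(d-1)+E,\qquad E=\sum_k\frac{\mu_k^2}{1-\mu_k^2}.
\end{equation}

\emph{Few $\mu_k$ are large.} For one qubit, $\frac13\sum(bb^\dagger)^{\otimes2}$ is $\frac23$ times the projector onto the symmetric subspace. Hence $\frac1M\sum(bb^\dagger)^{\otimes2}\preceq(2/3)^nI$ for $n$ qubits. For every unit vector $\Theta\in\C^d\otimes\C^d$, Cauchy-Schwarz gives
\[
\Big|\tfrac1M\sum\omega\,(b\otimes b)^\dagger\Theta\Big|^2\leq2^n\cdot\tfrac1M\sum\big|(b\otimes b)^\dagger\Theta\big|^2\leq(4/3)^n .
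\]
The supremum of the left side is the squared Frobenius norm of $K$. Therefore
\begin{equation}\label{eq:hs}
\sum_k\mu_k^2\leq(4/3)^n-1 .
\end{equation}
In particular, at most $4(4/3)^n$ eigenvalues are below $1/4$.

\emph{The small eigenvalues grow.} Lemma~\ref{lem:key}, with $S$ the set of all qubits, gives $\lambda_1\geq\frac12(2/3)^n$. Next take $|S|=n-j$. Since $\Tr W_S\leq2^j$, fewer than $2^{j+1}$ eigenvalues of $W_S$ exceed $1/2$. So $\langle\delta,A\delta\rangle\geq\frac14(2/3)^{n-j}\|\delta\|^2$ on a subspace of $\mathcal T$ of real codimension less than $2^{j+2}$. By the min-max principle, $\lambda_k\geq\frac14(2/3)^{n-j}$ whenever $k\geq2^{j+2}$. For $k\geq4$, the choice $j=\lfloor\log_2k\rfloor-2$ gives
\begin{equation}\label{eq:growth}
\lambda_k\geq\tfrac2{27}\big(\tfrac23\big)^nk^\alpha,\qquad\alpha=\log_2\tfrac32 .
\end{equation}
For $k\leq3$, this follows from the bound on $\lambda_1$.

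\emph{Summation.} By \eqref{eq:hs}, the terms of $E$ with $\mu_k^2\leq1/2$ add up to at most $2(4/3)^n$. There are at most $k_0=2(4/3)^n$ other terms, and each is at most $1/(4\lambda_k)$. By \eqref{eq:growth}, they add up to at most
\[
\frac{27}8\Big(\frac32\Big)^n\frac{k_0^{1-\alpha}}{1-\alpha}\leq11\Big[\frac32\Big(\frac43\Big)^{1-\alpha}\Big]^n\leq11\cdot1.7^{\,n}.
\]
Hence $E\leq13\cdot1.7^n$. For the other bound, put $t=(2/3)^n$, so that $\mu_1\leq1-t$. Then \eqref{eq:hs} gives $E\leq(dt-1)/(2t-t^2)$. This is at most $(d-1)/2$ exactly when $(d-1)t^2+2t\leq2$. The left side is $16/9$ for $n=1$, and at most $1+8/9$ for $n\geq2$.

\emph{General states.} Take states $\psi_m\to\psi$ of full support. Along a subsequence, $A(\psi_m)$ converges to an operator $A_*$. The eigenvalues on the tangent spaces stay bounded away from zero, so $A_*|_{\mathcal T}$ satisfies all the bounds above. By the semicontinuity in Step 3 of Lemma~\ref{lem:key}, we have $A\succeq A_*$. So the bounds hold for $A|_{\mathcal T}$. Theorem~\ref{thm:conv} gives $\Tr\Sigma_\infty\leq\frac14\Tr(A|_{\mathcal T})^{-1}$, which finishes the proof.
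\end{proof}

\begin{theorem}[Number of rounds]\label{thm:rounds}
Run Algorithm~\ref{alg} with $r=1$, $h=\infty$ and $T$ rounds. For every pure state, the limit $R_T(\psi)=\lim_{N\to\infty}N\,\E\,\varepsilon(\hat\psi)$ exists. With absolute implied constants, it satisfies the following.
\begin{enumerate}
\item[(a)] If $T\geq4n$, then $R_T(\psi)=O((7/3)^n)$.
\item[(b)] If $T\geq2n(3/2)^n$, then $R_T(\psi)\leq2^n+O(1.7^n)$.
\item[(c)] Suppose that the qubits are partitioned into blocks of size at most $k$, and that the ranks of the reduced states of the blocks have product at most $1.1^n$. If $T\geq2n^2(3/2)^k$, then $R_T(\psi)\leq(1+O(0.99^n))\,2^n$.
\end{enumerate}
\end{theorem}

\begin{remark}
A matrix product state of bond dimension $\chi$ has Schmidt rank at most $\chi$ across every cut of the chain. Every interval then has a reduced state of rank at most $\chi^2$. So for fixed $\chi$ and large $n$, part (c) applies with a constant $k$, and $O(n^2)$ rounds suffice. The algorithm is not told about this structure.
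\end{remark}

\begin{proof}
\emph{Uniform integrability.} Let $\|\xi\|^2=\frac1M\sum(\sqrt y-\sqrt p)^2$, and let $c_n$ denote constants that depend only on $n$. By \eqref{eq:inv} and $y\leq M$, we have $\|\bar\rho-\rho^\star\|_F\leq c_n\|\xi\|$. By the Davis-Kahan theorem, $U_0$ is within $c_n\|\xi\|$ of $\psi$ up to a phase. Hence $L(U_0)\leq c_n\|\xi\|^2$.

Lemma~\ref{lem:descent} gives $L(U_T)\leq L(U_0)$ and $\|U_T\|\leq1$. Using \eqref{eq:inv} again, $\|U_TU_T^\dagger-\bar\rho\|_F\leq c_n\|\xi\|$. Therefore
\begin{equation}\label{eq:ui}
\varepsilon(\hat\psi)\leq\|U_TU_T^\dagger-\rho^\star\|_F^2\leq c_n\|\xi\|^2 .
\end{equation}
A binomial variable $B$ with mean $m>0$ satisfies
\[
\E(\sqrt B-\sqrt m)^4\leq\min\{\E(B-m)^2,\ \E(B-m)^4/m^2\}\leq4 .
\]
So $\E(N\varepsilon)^2\leq c_n$, uniformly in $\psi$ and $N$. It remains to bound the mean of the limit law of $N\varepsilon$.

\emph{The starting point.} To first order, $\Delta_0=(I-\psi\psi^\dagger)\bar\rho\,\psi$. Along a unit vector $\delta\in\mathcal T$, the asymptotic variance of $\sqrt N\Delta_0$ is at most
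\[
\tfrac1M\sum p\,|\delta^\dagger\Omega\psi|^2=(\psi\otimes\psi\otimes\delta)^\dagger(\mathbb S\Lambda)^{\otimes n}(\psi\otimes\psi\otimes\delta).
\]
Here $\mathbb S$ swaps the last two of three qubits, and $\Lambda$ is the following sum over the six one-qubit states:
\[
\Lambda=\tfrac13\sum bb^\dagger\otimes(3bb^\dagger-I)^{\otimes2}=\tfrac14(I+s_{12}+s_{13}+3s_{23}),\qquad s_{jj'}=\sum_l\sigma_l^{(j)}\sigma_l^{(j')} .
\]
The operator $\Lambda$ commutes with $\mathbb S$. Where $\mathbb S=-1$, we have $s_{23}=-3$ and $s_{12}+s_{13}=0$, so $\Lambda=-2$. Where $\mathbb S=1$, we have $s_{23}=1$, and $s_{12}+s_{13}$ has eigenvalues $2$ and $-4$. There $\Lambda$ has eigenvalues $3/2$ and $0$. Thus
\[
0\preceq\mathbb S\Lambda\preceq\tfrac74I-\tfrac14\mathbb S,
\]
and this order passes to tensor powers. Transposing the last factor replaces $\delta$ by its conjugate. It also turns $\frac74I-\frac14\mathbb S$ into an operator with eigenvalues $7/4$ and $5/4$. So the variance is at most $(7/4)^n$ in every direction.

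\emph{The rounds.} Iterating \eqref{eq:lin} gives
\[
\Delta_T=\big(I-(I-A)^T\big)\hat\Delta_\infty+(I-A)^T\Delta_0+o_P(N^{-1/2}).
\]
The two terms are jointly asymptotically normal, so $R_T$ exists. By Minkowski's inequality,
\[
\sqrt{R_T}\leq\sqrt{\Tr\Sigma_\infty}+\sqrt{(7/4)^n\Tr(I-A|_{\mathcal T})^{2T}} .
\]
Suppose that all but $k_1$ eigenvalues of $A|_{\mathcal T}$ are at least $n/T$. Then the expression under the last root is at most
\[
(7/4)^n(k_1+2de^{-2n})\leq(7/4)^nk_1+1 .
\]
By Theorem~\ref{thm:main}, we may take $k_1=4(4/3)^n$ in (a), and $k_1=0$ in (b). In (c), averaging Lemma~\ref{lem:key} over the blocks gives $A\succeq\frac1{2n}(2/3)^k\sum_SQ_S$. The $Q_S$ are commuting projectors, and their common kernel has complex dimension at most $1.1^n$. So we may take $k_1=2\cdot1.1^n$, and (c) follows from $\sqrt{1.1\cdot1.75/2}<0.99$.
\end{proof}

\begin{remark}[Finitely many or stochastic local steps]\label{rem:finite}
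Near the solution, a row with $p>0$ converges geometrically under \eqref{eq:scalar}. For a row with $p=0$, each step increases $a^{-2}$ by at least $2\eta$. So a round in which every row receives at least $h$ steps differs from the round with $h=\infty$ by $O(h^{-1/2})$. For fixed $T$, the limit law of $N\varepsilon$ is therefore the same whenever $h/N\to\infty$. This covers Local SFGD with a constant step size when its steps sample terms of $g_i$, since each sampled term updates only its own row.
\end{remark}

Theorem~\ref{thm:rounds} treats one state at a time, while \eqref{eq:limit} bounds the worst case. A random choice of axes makes the two directly comparable.

\begin{corollary}[Single-qubit measurements are asymptotically minimax]\label{cor:minimax}
Before the experiment, rotate the three axes of each qubit by an independent Haar-random rotation. Run Algorithm~\ref{alg} as in Theorem~\ref{thm:rounds}(b). Then
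\[
\limsup_{N\to\infty}\ \sup_\psi\ N\,\E\,\varepsilon(\hat\psi)\ \leq\ \big(1+O(0.85^n)\big)(d-1).
\]
By \eqref{eq:limit}, the left side is at least $d-1$ for every measurement scheme.
\end{corollary}
\begin{proof}
Rotating the axes amounts to replacing $\psi$ by $V\psi$, where $V$ is a random product of one-qubit unitaries. Choose $\psi_N$ nearly attaining the supremum. Pass to a subsequence that realizes the upper limit and along which $\psi_N\to\psi$.

Each $b^\dagger V\psi$ is a nonzero real-analytic function of $V$, so $V\psi$ has full support almost surely. Near $p(V\psi)$, the output state is then a smooth function of $y$, and it equals $\phi$ when $y=p(\phi)$. The multinomial central limit theorem and \eqref{eq:ui} hold along the sequence $V\psi_N$. So for almost every $V$, the conditional expectation of $N\varepsilon$ tends to $R_T(V\psi)$. These conditional expectations are bounded by $c_n$. Dominated convergence and Theorem~\ref{thm:rounds}(b) give the claim.
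\end{proof}

Finally, we consider methods that see the data only through $\bar\rho$.

\begin{definition}
An estimator is \emph{pooled} at $\psi$ if $\hat\psi\hat\psi^\dagger=G(\bar\rho)$ whenever $\bar\rho$ is near $\psi\psi^\dagger$. Here $G$ is a map on unit-trace Hermitian matrices that does not depend on $N$, is differentiable at $\psi\psi^\dagger$, and fixes all nearby pure states.
\end{definition}

The top eigenvector of $\bar\rho$ is pooled. So is the result of any fixed number of FGD steps from it, with or without momentum. By the implicit function theorem, the minimizer of $g$ is pooled too. That minimizer is the target of the drift-corrected methods \cite{scaffold,fedsplit,proxskip}.

\begin{theorem}[Exponential loss without local steps]\label{thm:pooled}
Let $s(\psi)$ be the minimum of $\frac1M\#\{(i,x):b_{i,x}^\dagger V\psi\neq0\}$ over all products $V$ of one-qubit unitaries. Every estimator that is pooled at $\psi$ satisfies
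\[
\liminf_{N\to\infty}N\,\E\,\varepsilon(\hat\psi)\ \geq\ (d-1)^2/s(\psi).
\]
If $\psi$ is a superposition of $m$ computational basis states, then $s(\psi)\leq m(5/3)^n$. If $\psi$ is a matrix product state of bond dimension $\chi$, then
\[
s(\psi)\leq d\,\big(1-6^{-\chi^2}\big)^{\lfloor n/\chi^2\rfloor}.
\]
\end{theorem}

\begin{remark}
The bound is the same for every orientation of the axes, so it also applies to rotated states of full support. For product states it is of order $2.4^n$, which exceeds the bound $(7/3)^n$ of Theorem~\ref{thm:rounds}(a). In the worst case over pure states, $4n$ rounds with local steps are thus exponentially more accurate than any number of rounds without them.
\end{remark}

\begin{proof}
Let $D$ be the derivative of $G$, viewed as a linear map into $\mathcal T$. Extend it to all Hermitian matrices by setting $D(\psi\psi^\dagger)=0$. Since $G$ fixes pure states, $D(\psi\delta^\dagger+\delta\psi^\dagger)=\delta$ for $\delta\in\mathcal T$. By the central limit theorem and Fatou's lemma, the lower limit is at least
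\[
R=\tfrac1M\sum p\,\|D\Omega\|^2 .
\]
The summand is a polynomial of degree at most three in the Bloch vector of each factor of $b$. The six Pauli eigenstates form a spherical $3$-design. So $R$ does not change if we rotate these six states on each qubit while keeping $\psi$ and $D$ fixed. Choose the rotations that attain $s(\psi)$. Formula \eqref{eq:inv} holds for the rotated states, and gives
\[
\delta=\frac2M\sum_{p>0}\sqrt p\,\langle v,\delta\rangle\,D\Omega\qquad\text{for all }\delta\in\mathcal T .
\]
Take the trace over $\mathcal T$, which has real dimension $2d-2$. By Cauchy-Schwarz,
\[
2d-2=\frac2M\sum_{p>0}\sqrt p\,\langle v,D\Omega\rangle\leq2\sqrt{s(\psi)R}.
\]
This proves the first claim.

A computational basis state has nonzero overlap with $5^n$ of the $6^n$ vectors $b$. This gives the second claim.

For the third, take $\lfloor n/k\rfloor$ disjoint intervals of $k=\chi^2$ qubits. The reduced state on each has a kernel of codimension at most $k$. The product vectors on $k$ qubits form a projective variety of dimension $k$, which meets every linear subspace of codimension at most $k$ \cite{partha}. So each kernel contains a product vector. Rotate it to $|0\cdots0\rangle$. Then $p=0$ whenever $b$ restricts to $|0\cdots0\rangle$ on some interval. At most $6^n(1-6^{-k})^{\lfloor n/k\rfloor}$ pairs remain.
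\end{proof}

\section{Examples}\label{sec:examples}

\noindent\textbf{Product states.}
Here the least-squares risk can be computed exactly. By the $3$-design property, we may take $\psi=|0\cdots0\rangle$. For a set $S$ of qubits, let $|S\rangle$ be the basis vector with ones on $S$.

In a setting with $j$ letters $Z$, every nonzero $p$ equals $2^{j-n}$. The vectors $v$ of that setting have the same real span as the vectors $\ii^{m}|S\rangle$, where $S$ avoids the letters $Z$ and $m$ counts the letters $Y$ in $S$. So $A_1$ and $C_1$ are diagonal in the basis formed by the $|S\rangle$ and $\ii|S\rangle$. For $|S|=k\geq1$, their entries are
\[
\frac{A_1}{2\eta}:\ \ \tfrac12\big(\tfrac13\big)^k\big(\tfrac23\big)^{n-k},\qquad\qquad
\frac{C_1}{4\eta^2}:\ \ \tfrac12\big(\tfrac16\big)^k\big(\tfrac12\big)^{n-k}.
\]
Summing over $S$ gives $\Tr\Sigma_1=(21/8)^n-(9/8)^n$.

The entry of $A_1/(2\eta)$ at $\psi$ is $(2/3)^n$, so $A_1$ has condition number $2^{n+1}$. With any constant step size, FGD therefore needs $\Omega(2^n)$ rounds per digit of accuracy in its slowest direction. With $h=\infty$, averaging Lemma~\ref{lem:key} over single qubits gives $\gamma_\infty\geq1/(3n)$. So $O(n)$ rounds per digit suffice.

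\medskip
\noindent\textbf{The GHZ state.}
Let $\psi=(|0\cdots0\rangle+|1\cdots1\rangle)/\sqrt2$, the test state of \cite{kim}. Theorem~\ref{thm:pooled} applies with $m=2$, and Theorem~\ref{thm:rounds}(c) applies with $k=8$ for large $n$.

This state also shows that Lemma~\ref{lem:key} is tight up to a factor of two. Take $\delta=\ii(|0\cdots0\rangle-|1\cdots1\rangle)/\sqrt2$. In any setting that contains a letter $Z$, we have $b^\dagger\delta=\pm\ii\,b^\dagger\psi$, so the setting contributes nothing. Hence $\langle\delta,A\delta\rangle\leq(2/3)^n$. By semicontinuity and \eqref{eq:excess}, nearby states of full support have $E=\Omega(1.5^n)$ for large $n$. The base $1.7$ in Theorem~\ref{thm:main} therefore cannot be lowered below $1.5$.

Table~\ref{tab} evaluates these formulas.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
 & $n=10$ & $n=20$ & $n=30$\\
\hline
Least squares, any product state & $15.2$ & $230$ & $3490$\\
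Any pooled estimator, GHZ state & $\geq3$ & $\geq19$ & $\geq118$\\
Fixed point at $h=\infty$, any pure state & $\leq1.5$ & $\leq1.5$ & $\leq1.1$\\
\hline
\end{tabular}
\caption{Asymptotic infidelity in units of $2^n/N$, computed from the formulas above without simulation. The first row is rounded.}\label{tab}
\end{table}

\section{Conclusion and Future Work}

When Pauli data are split by setting, local steps turn the least-squares objective into the Hellinger loss. Its minimizer attains the quantum limit for every pure state, up to a factor that tends to one exponentially in $n$. The same estimator could be computed centrally from the raw counts. Pooling the counts into Pauli averages, as least squares does, loses an exponential factor on matrix product states of bounded bond dimension.

Three questions remain open. First, we have not determined how large $N$ must be before the asymptotic constant applies. Second, we do not know whether polynomially many rounds reach the limit for all pure states, since Theorem~\ref{thm:rounds}(a) gives only $O((7/3)^n)$. Third, the spectral start uses the $d\times d$ matrix $\bar\rho$, and convergence from a random start would remove this step.

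\end{document}
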